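# Observable chaos persists in multi-agent learning under smooth adaptive learning rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vlatakis-Gkaragkounis, Metaxas, Flokas and Piliouras showed that Multiplicative Weights Update (MWU) in a two-route congestion game remains Li–Yorke chaotic when its learning rate is a function $g$ of a pseudo-regret. Since scrambled sets can have measure zero, this leaves open what a randomly initialized population does. We ask whether typical orbits inherit the statistics of the map with fixed rate $g(0)$, under standard hyperbolicity or Collet–Eckmann hypotheses on that map. If $g$ is smooth with a non-flat peak at $0$, they do: almost every orbit either converges to an attracting cycle of that map, or has a positive Lyapunov exponent and only absolutely continuous invariant limit distributions. This is false for flat rules. We construct a $C^\infty$ rule for which a set of orbits of positive measure concentrates on the repelling Nash equilibrium and has sublinear regret. In the Collet–Eckmann case, however, every smooth rule leaves a set of chaotic orbits of positive measure.

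## 1. Introduction

In congestion games, MWU with a large learning rate or a large population can be chaotic [4, 13]. One might hope to cure this by letting the agents adapt their rate. Vlatakis-Gkaragkounis, Metaxas, Flokas and Piliouras [17] studied a model in which the rate is a function $g$ of a time-averaged pseudo-regret. They proved that the rate converges to $g(0)$ and that an uncountable scrambled set survives.

A scrambled set does not determine long-run costs or regret. For a fixed rate, these quantities are described by the natural invariant measures studied in [2]. For adaptive rates, Section 6 of [17] expresses the expectation that the attractors are those of the fixed-rate limit, and gives numerical illustrations.

Convergence of the rate does not settle this. The statistics of a chaotic interval map can depend discontinuously on its parameter [15]. In the quadratic family, a parameter change of size $t$ can show up in time averages after about $1/t$ iterations [6]. In the adaptive model, the rate at time $n$ may be off by about $1/n$. This leads to our question:

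> *Does a randomly initialized adaptive population have the long-run statistics of the fixed-rate map? Or can an adaptation that vanishes in the limit still change them?*

**Our approach.** The pseudo-regret telescopes, so it depends on the past only through the initial and current states. The initial state $x_0$ therefore acts as a *parameter*, which selects a sequence of interval maps. The initial rate $a_0$ selects a point to be iterated by these maps. Throughout, "measure" refers to Lebesgue measure on the pairs $(x_0,a_0)$.

**Our main result.** Assume that each critical point of the limit map either tends to an attracting cycle or satisfies the Collet–Eckmann, slow recurrence and transversality conditions (Definition 1). Call an orbit *stochastic* if it has a positive Lyapunov exponent and all its limit distributions are absolutely continuous invariant measures of the limit map.

- If $g'(0)=0$ and some higher derivative is nonzero at $0$, then **almost every** orbit converges to an attracting cycle of the limit map or is stochastic (Theorem 1). This covers every nonconstant analytic rule that peaks at $0$, which is the shape proposed in [17].
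- If both critical points are of the second kind, then stochastic orbits have positive measure for **every** smooth rule (Theorem 2).
- Non-flatness cannot be dropped from Theorem 1. A $C^\infty$ rule with an arbitrarily small range can make a set of orbits of positive measure spend almost all of their time near the repelling equilibrium (Theorem 3).

**Our techniques.** Earlier results treat random perturbations of non-uniformly expanding maps [14] and convergent sequences of piecewise expanding maps [8]. Our maps have critical points, and there is no noise. The closest work in method is that of Ji and Shen [11]. They rule out wandering Fatou components of attracting unicritical polynomial skew products by excluding bad fibers, and we borrow this idea to exclude bad values of $x_0$. Their perturbations decay exponentially. Ours decay like $n^{-2}$ or $n^{-1}$, and we must also identify the limit distributions.

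Parameter exclusion and binding are due to Jakobson [10] and Benedicks–Carleson [1]. Our distortion sums follow Tsujii [16] and Gao–Shen [7]. The main estimate is a growth lemma in the spirit of Chernov [3] (Section 4). We apply it first to the parameter and then to the state (Section 5). The flat rule is built in Section 6.

## 2. Problem setup and preliminaries

### 2.1. The game and the adaptive rule

A population of mass $N$ sends a fraction $x$ along the first of two routes. The costs are $\gamma_1Nx$ and $\gamma_2N(1-x)$, so the Nash equilibrium is $b=\gamma_2/(\gamma_1+\gamma_2)$. With normalized learning rates $a_n$, the model of [17] is
$$x_{n+1}=\frac{x_n}{x_n+(1-x_n)e^{a_n(x_n-b)}},\qquad a_{n+1}=g(r_{n+1}),\qquad r_n=\frac1n\sum_{i<n}a_i(x_i-b).$$
A *rule* is a $C^\infty$ function $g:\mathbb R\to[a_{\min},a_{\max}]$, where $0<a_{\min}<a_{\max}$. It is *flat* if all its derivatives vanish at $0$. The initialization $(x_0,a_0)$ ranges over $(0,1)\times[a_{\min},a_{\max}]$.

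Write $x=\sigma(y)=1/(1+e^{-y})$ and $f_a(y)=y-a(\sigma(y)-b)$. Then $y_{n+1}=f_{a_n}(y_n)$, and hence $r_n=(y_0-y_n)/n$. With $u=y_0$, the system becomes
$$y_1=f_{a_0}(u),\qquad y_{n+1}=F_{n,u}(y_n),\qquad F_{n,u}(y)=y-g\Big(\frac{u-y}{n}\Big)(\sigma(y)-b).\tag{1}$$

### 2.2. Admissible limit maps

Put $a^\star=g(0)$, $f=f_{a^\star}$ and $y^\star=\sigma^{-1}(b)$. We assume that the equilibrium is repelling, that is, $a^\star b(1-b)>2$. Then $f$ has two nondegenerate critical points $c^-<y^\star<c^+$. Its Schwarzian derivative is negative, because
$$2f'f'''-3(f'')^2=a^\star\sigma'\big((12-a^\star)\sigma'-2\big)<0.$$

Fix a compact interval $I\supset[y^\star-a_{\max},y^\star+a_{\max}]$ whose endpoints are iterated preimages of $y^\star$ under the left and right increasing branches of $f$, respectively. Each update moves $y$ in the direction of $y^\star$ by at most $a_{\max}$. Outside $I$ the move is bounded below. Thus every orbit enters $I$ and stays there.

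For a critical point $c$, write $c_k=f^k(c)$ and $D_k=(f^k)'(c_1)$.

**Definition 1.** A critical point $c$ is *expanding* if:

- **(CE)** $|D_k|\ge C^{-1}e^{\lambda k}$ for some $C,\lambda>0$ and all $k$;
- **(SR)** $\frac1k\log|f'(c_k)|\to0$;
- **(T)** $T(c):=\sum_{k\ge0}(\sigma(c_k)-b)/D_k\ne0$.

The map $f$ is *admissible* if each critical point is expanding or converges to a hyperbolic attracting cycle.

Let $\mathcal C$ be the set of expanding critical points and $\mathcal C_\delta$ its open $\delta$-neighborhood.

We use two classical theorems [12]. *Singer's theorem* says that, under negative Schwarzian derivative, each non-repelling cycle attracts a critical or boundary point. So all cycles of an admissible map are hyperbolic, and at most two attract. None attracts if both critical points are expanding. *Mañé's theorem* says that a $C^2$ interval map is uniformly expanding on each compact invariant set that has no critical points and only hyperbolic repelling cycles.

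### 2.3. Absorbed and stochastic orbits

**Definition 2.** An orbit of (1) is *absorbed* if it converges to an attracting cycle of $f$. It is *stochastic* if
$$\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\log|F'_{k,u}(y_k)|>0$$
and every weak limit point of $\frac1n\sum_{k<n}\delta_{y_k}$ is an absolutely continuous $f$-invariant measure. We use the same terms for orbits started at a later time.

If $f$ has only one absolutely continuous invariant probability measure, the empirical measures of a stochastic orbit converge to it.

The averages of $x_i$ converge to $b$ [17]. A direct computation then shows that the time-average regret against the better route is
$$N(\gamma_1+\gamma_2)\cdot\frac1n\sum_{i<n}(x_i-b)^2+o(1).$$
Stochastic orbits therefore have linear regret.

## 3. Estimates for fixed learning rates

We need two facts about the fixed-rate map. Their proofs are in Appendix A. The first supplies examples.

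**Lemma 1.** *For every large $a$ there is $b(a)=\frac13+O(\frac{\log a}{a})$ such that $f_a(c^-)\sim a/3$, $f_a^2(c^-)\sim-a/3$ and $f_a^3(c^-)=y^\star$. For an unbounded set of these $a$, both critical points are expanding.*

Gao and Shen [7] prove the following for $C^3$ families of interval maps with nondegenerate critical points. Suppose that one parameter has only repelling cycles, and that all its critical points satisfy (CE) and their transversality condition, which here is (T). Then it is a Lebesgue density point of the parameters satisfying (CE), (T) and polynomial recurrence. Hence, for each game in the last sentence of Lemma 1, both critical points are expanding for a set of rates of positive measure.

**Lemma 2.** *Let $f$ be admissible and $\delta$ small. If $y\in I$ and $j\ge0$ is the first time with $f^j(y)\in\mathcal C_\delta$, then $|(f^j)'(y)|\ge\delta^{1/32}$.*

## 4. Expansion properties of the adaptive dynamics

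Fix a rule with admissible limit map, and a compact interval $U$ of values of $u$. Write $g(r)=a^\star+\kappa r^s+O(r^{s+1})$ with $\kappa\neq0$. If $g$ is flat, put $s=2$ and $\kappa=0$ instead. Uniformly on $U\times I$,
$$\|F_{n,u}-f\|_{C^2}+\|\partial_uF_{n,u}\|_{C^1}=O(n^{-s}),\qquad n^s\partial_uF_{n,u}(y)\to-s\kappa(u-y)^{s-1}(\sigma(y)-b).\tag{2}$$
Let $L\ge2$ bound the $C^2(I)$ norms of $f$ and all $F_{n,u}$. We will choose constants $B_*,R_0,\delta,M,K,\varepsilon_1$ in this order, and then take $n$ large. The letter $C$ denotes constants that do not depend on the time or the orbit.

### 4.1. Distortion

For an orbit $z_{k+1}=G_k(z_k)$, $k\ge0$, define
$$\Lambda_k=\prod_{i<k}|G_i'(z_i)|,\qquad A_k=1+\sum_{i<k}\frac{\Lambda_i^2}{\Lambda_{i+1}},\qquad B_k=\sum_{i\le k}\frac1{\Lambda_i}.$$
Note that $A_k\ge\Lambda_k/L^2$. If hats denote the same quantities for the orbit restarted at $z_k$, then
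$$\Lambda_{k+t}=\Lambda_k\hat\Lambda_t,\qquad A_{k+t}\le A_k+\Lambda_k\hat A_t,\qquad B_{k+t}\le B_k+\hat B_t/\Lambda_k.\tag{3}$$

**Lemma 3.** *Let $G_k,\tilde G_k$ be self-maps of $I$ with $C^2$ norm at most $L$ and $\|G_k-\tilde G_k\|_{C^1}\le\zeta$. Let $z_k,\tilde z_k$ be orbits of the two sequences, and put $\Delta=|z_0-\tilde z_0|+\zeta B_p$. If $A_p\Delta$ is sufficiently small in terms of $L$, then for $k\le p$,*
$$|z_k-\tilde z_k|\le2\Lambda_k\Delta,\qquad |\log(\tilde\Lambda_k/\Lambda_k)|\le6LA_p\Delta.$$

*Proof.* By Taylor's formula, $e_k=|z_k-\tilde z_k|/\Lambda_k$ satisfies
$$e_{k+1}\le e_k+Le_k^2\Lambda_k^2/\Lambda_{k+1}+\zeta/\Lambda_{k+1}.$$
By induction, $e_k\le\Delta+4LA_p\Delta^2\le2\Delta$. Since $\zeta\le\Lambda_k\Delta$, we get
$$\big|\tilde G_k'(\tilde z_k)/G_k'(z_k)-1\big|\le3L\Delta\,\Lambda_k^2/\Lambda_{k+1}.$$
Summing over $k$ gives the second bound. ∎

### 4.2. Good critical orbits and blocks

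For $c\in\mathcal C$ and large $n$, let $c^{n,u}$ be the critical point of $F_{n,u}$ near $c$. The *critical orbit* of $(n,c,u)$ starts at $z_0=F_{n,u}(c^{n,u})$ at time $n+1$. Put $B_*=1+\sum_{c\in\mathcal C}\sum_k|D_k|^{-1}$.

**Definition 3.** The triple $(n,c,u)$ is *$R$-good* if its critical orbit satisfies one of the following:

- **(G1)** for some $p\le R^{1/72}$ we have $\Lambda_p\ge R$, $A_p\le R^{7/4}$ and $B_p\le B_*$;
- **(G2)** every point within $R^{-7/4}$ of $z_0$, started at time $n+1$, is absorbed.

Up to a polynomial level, goodness is inherited from $f$. Let $q=q(n,c)$ be the first index with $|D_q|\ge2n^{s-1/10}$.

**Lemma 4.** *Uniformly in $u\in U$, the critical orbit satisfies $\Lambda_k=(1+o(1))|D_k|$ for $k\le q$. Moreover $q=O(\log n)$, $\Lambda_q\ge n^{s-1/10}$ and $A_q\le n^{s-1/10+o(1)}$. There is $R_0>1$ such that, for large $n$, every triple is $R$-good for $R_0\le R\le\Lambda_q$.*

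*Proof.* Let $p(R)$ be the first index with $|D_p|\ge2R$. By (CE), $p(R)=O(\log R)$. By (SR), $|f'(c_k)|\ge R^{-o(1)}$ for $1\le k\le p(R)$. So the $f$-orbit of $c_1$ has $A_{p(R)}\le R^{1+o(1)}$.

Take $R=n^{s-1/10}$ and apply Lemma 3 with $\Delta=O(n^{-s})$. This gives the estimates. For general $R\le\Lambda_q$, they give (G1) with $p=\min\{p(R),q\}$, once $R$ is large. ∎

An orbit that passes close to a critical point recovers its lost derivative by following a good critical orbit.

**Lemma 5.** *There are $\delta,M,K$, with $(2\delta)^{-9/8}\ge R_0$, such that the following holds for large $n$ and all $u\in U$. Each point $y\in I$ at time $n$ can be assigned a* depth *$d\in[0,2\delta]\cup\{1\}$ with these properties.*

1. *If $d=1$, then $y$ is resolved.*
2. *If $d\le2\delta$, there are $j\le M$ and $c\in\mathcal C$ such that the orbit of $y$ has $\Lambda_j\ge1/K$ and $\Lambda_{j+1}\le Kd\Lambda_j$. If also $d>0$ and $(n+j,c,u)$ is $d^{-9/8}$-good, then $y$ is resolved.*

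*Here* resolved *means that all points within $d/K$ of $y$ are absorbed, or that the orbit of $y$ begins with a* block. *A block is a segment of length $t$, with $t>j$ in case 2, such that*
$$t\le Kd^{-1/64},\qquad A_t,B_t\le K/d,\qquad\Lambda_t\ge4d^{-1/16}.\tag{4}$$

*Proof.* By (2), the attracting cycles have an open neighborhood $V$ such that any orbit in $V$ at a sufficiently late time is absorbed. Take a smaller open neighborhood $V'$ with closure in $V$.

By Mañé's theorem, $I$ is covered by the open sets $f^{-j}(V')$, $\{|(f^j)'|>5\}$ and $f^{-j}(\mathcal C_\delta)$, for $j\ge0$. Choose $M$ so that those with $j\le M$ suffice. Give depth $1$ to the points in sets of the first two kinds. They are resolved when $K$ and $n$ are large.

For any other $y$, let $j\le M$ be the first entry time of its $f$-orbit to $\mathcal C_\delta$, say near $c$. Let $z_k$ be its adaptive orbit, and put $d=|z_j-c^{n+j,u}|$. For large $n$ we have $d\le2\delta$, and Lemma 2 gives $\Lambda_j\ge\delta^{1/32}/2$. Also
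$$d/C_0\le\Lambda_{j+1}/\Lambda_j\le Ld,$$
with $C_0$ independent of $\delta$. Suppose that $(n+j,c,u)$ is $R$-good for $R=d^{-9/8}$. Then $R^{7/4}=d^{-63/32}$.

In case (G2), points within $d/K$ of $y$ land within $4Ld^2\le R^{-7/4}$ of the critical value after $j+1$ iterations. They are absorbed.

In case (G1), $z_{j+1}$ is within $Ld^2$ of the critical value, and $A_pLd^2\le Ld^{1/32}$ is small. By Lemma 3, its next $p$ derivatives agree with those of the critical orbit up to a factor $2$. Take $t=j+1+p$. For small $\delta$,
$$\Lambda_t\ge\frac{\delta^{1/32}}{4C_0}\,d^{-1/8}\ge4d^{-1/16}.$$
Further, $t\le M+1+d^{-1/64}$. By (3), $A_t\le C(d^{-1}+dR^{7/4})$ and $B_t\le C/d$. These give (4) for large $K$. ∎

### 4.3. The growth lemma

We follow families of orbits $z_k(\tau)$, labeled by $\tau$ in an interval $\Omega$, from an initial index $k_0$. There are two kinds.

- In a *phase family*, $n$ and $u$ are fixed, and $z_k(\tau)$ is the orbit of the point $\tau$ at time $n$. Here $\Omega\subset I$, $|\Omega|\le\varepsilon_1$ and $k_0=0$.
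- In a *critical family*, $n$ and $c$ are fixed, and $z_k(\tau)$ is the critical orbit of $(n,c,n^s\tau)$. Here $\Omega=n^{-s}U$ and $k_0=q$.

In a critical family, (2) shows that changing the label by $\eta$ changes the initial point, and each map in $C^1$, by $O(\eta)$.

We use critical families only when $\kappa\ne0$. In that case (T) shows that
$$P_c(u)=-s\kappa\sum_{i\ge0}\frac{(u-c_i)^{s-1}(\sigma(c_i)-b)}{D_i}$$
is a nonzero polynomial, and **we assume that $U$ contains no zero of any $P_c$**. Countably many such intervals cover almost all of $\mathbb R$.

Let $\Pi_i=\pm\Lambda_i$ be the signed derivative, and put $z_{-1}=c^{n,u}$. The chain rule gives
$$z_k'(\tau)=\Pi_k\sum_{i=0}^k\frac{n^s\partial_uF_{n+i,u}(z_{i-1})}{\Pi_i}.$$
The numerators are bounded, and each fixed term converges to the corresponding term of $P_c(u)$. Lemma 4 controls the tail up to $q$. Consequently, for large $n$,
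$$k\ge q\ \text{ and }\ B_k\le B_q+n^{-1/4}\quad\Longrightarrow\quad|z_k'(\tau)|\ge\Lambda_k/C.\tag{5}$$
In a phase family we simply have $|z_k'|=\Lambda_k$.

We now cut $\Omega$ into generations of *pieces*. Generation $0$ consists of $\Omega$, with index $k_0$. Let $\omega$ be a piece of generation $m$, with index $k=k_m$. Write $d(\tau)$ for the depth of $z_k(\tau)$.

Call $\tau\in\omega$ *active* if the orbit of $z_k(\tau)$ begins with a block, of length $t(\tau)$ say. In a critical family we also require $d(\tau)\ge\Lambda_k(\tau)^{-2/3}$. To each active $\tau$, attach the largest half-open dyadic subinterval of $\omega$ that contains $\tau$ and has length at most $\varepsilon_1/A_{k+t(\tau)}(\tau)$.

The maximal attached intervals are the pieces of generation $m+1$. For each one, choose a label $\tau_0$ to which it is attached. On the whole piece, set
$$d_m=d(\tau_0),\qquad t_m=t(\tau_0),\qquad k_{m+1}=k_m+t_m.$$
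Finally, put $H_k=A_k+1/|\Omega|$.

**Lemma 6.** *For small $\varepsilon_1$ and large $n$, the following hold throughout each piece $\omega$ of generation $m$, with $k=k_m$.*

1. *Each $\Lambda_i$ with $i\le k$ is within a factor $1.1$ of its value at $\tau_0$ (any label, if $m=0$). Moreover, $|\omega|A_k\le2\varepsilon_1$ and $|\omega|H_k\ge\varepsilon_1/4$.*
2. *For $i<m$, the segment from $k_i$ to $k_{i+1}$ satisfies (4) with $d=d_i$, up to a factor $2$. In particular, $\Lambda_{k_{i+1}}\ge2\Lambda_{k_i}$.*
3. *In a critical family, $d_i\ge\frac12\Lambda_{k_i}^{-2/3}$ for $i<m$, and $B_k\le B_q+Cn^{-3/10}$.*

*Proof.* Generation $0$ is covered by Lemmas 3 and 4. Let $\omega'\subset\omega$ be a new piece with chosen label $\tau_0$. In a critical family, (3) gives at $\tau_0$
$$B_{k_{m+1}}\le B_q+4K\sum_{i\le m}\Lambda_{k_i}^{-1/3}\le B_q+Cn^{-3/10}\le B_*.$$
So in both kinds of family, Lemma 3 applies on $\omega'$ up to index $k_{m+1}$, with $\Delta\le C|\omega'|$ and $C$ independent of $\varepsilon_1$. This gives the factor $1.1$.

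The upper bound on $|\omega'|A$, the block inequalities and the bound on $d_m$ then pass from $\tau_0$ to all of $\omega'$. Hence so does the displayed estimate. If $\omega'\ne\omega$, dyadic maximality gives $|\omega'|A_{k_{m+1}}(\tau_0)>\varepsilon_1/2$. If $\omega'=\omega$, the lower bound is inherited. ∎

Give $\Omega$ normalized Lebesgue measure, and let $\mathcal F_m$ be generated by the pieces of generations at most $m$. On a piece of generation $m$, let $X_m$ be the average of $H_{k_m}/\Lambda_{k_m}$. By Lemma 6,
$$X_m\ge L^{-2},\qquad \frac1{|\omega|\Lambda_{k_m}}\le CX_m.\tag{6}$$
Thus $1/X_m$ measures the length of the image of the piece. Where they are not otherwise defined, put $X_m=t_m=0$ and $d_m=1$.

**Lemma 7 (Growth Lemma).** *Let $\omega$ be a piece of generation $m$ and let $d>0$. The labels in $\omega$ with $d(\tau)\le d$ or $d_m\le d$ lie in a set of measure at most $CdX_m|\omega|$. Consequently, on $\omega$ and for $0<\gamma<1$,*
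$$\mathbb E[d_m^{-\gamma}\mid\mathcal F_m]\le C_\gamma X_m^\gamma,\qquad\mathbb E[X_{m+1}\mid\mathcal F_m]\le\tfrac34X_m+C.\tag{7}$$
*In particular, $\mathbb EX_m\le X_0+C$ for all $m$.*

*Proof.* By (6), we may assume that $d$ is small. Write $k=k_m$. By Lemmas 5 and 6, each label in question satisfies, for some $j\le M$,
$$\Lambda_{k+j}\ge\Lambda_k/(2K),\qquad\Lambda_{k+j+1}\le2Kd\,\Lambda_{k+j}.\tag{8}$$
Fix $j$ and one label satisfying (8). At this label, all of $\Lambda_k,\dots,\Lambda_{k+j}$ are comparable, so $A_{k+j}\le CA_k$ with $C$ independent of $\varepsilon_1$. For small $\varepsilon_1$, Lemma 3 therefore applies on all of $\omega$ up to index $k+j$.

It follows that $z_{k+j}(\omega)$ has length $O(\varepsilon_1)$. By (8) it lies near a critical point, where the second derivative is bounded away from zero. By (5), $|z_{k+j}'|\ge\Lambda_k/C$ on $\omega$.

Let $\phi(\tau)$ be the derivative of the current map at $z_{k+j}(\tau)$. In a critical family, the dependence of the map on $\tau$ contributes $O(1)$ to $\phi'$, which is negligible against $\Lambda_k\ge n^{9/10}$. So in both kinds of family, $|\phi'|\ge\Lambda_k/C$ on $\omega$. Hence
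$$\big|\{\tau\in\omega:|\phi(\tau)|\le2Kd\}\big|\le Cd/\Lambda_k\le CdX_m|\omega|.$$
Summing over $j$ proves the measure bound, and integrating it gives the first inequality in (7).

By (3) and Lemma 6, on generation $m+1$ we have
$$\frac{H_{k_{m+1}}}{\Lambda_{k_{m+1}}}\le\frac12\,\frac{H_{k_m}}{\Lambda_{k_m}}+Kd_m^{-15/16}.$$
Thus $\mathbb E[X_{m+1}\mid\mathcal F_m]\le\frac12X_m+CX_m^{15/16}\le\frac34X_m+C$. ∎

## 5. Parameter exclusion and observable chaos in the adaptive MWU map

Let $h_n(u)$ be the least $h\in[0,2\delta]$ such that $(n,c,u)$ is $d^{-9/8}$-good for all $c\in\mathcal C$ and all $d\in(h,2\delta]$. By Lemma 5, an unresolved point at time $n$ has depth at most $\max_{j\le M}h_{n+j}(u)$.

We first use critical families to show that $h_n(u)$ is small, or zero, for almost every $u$. We then use phase families to describe the orbits that avoid these depths.

### 5.1. Excluding initial states

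**Lemma 8.** *Consider a critical family with $n$ large, a label $\tau=n^{-s}u$, and $R>\Lambda_q$. Suppose that whenever $\tau$ belongs to a generation $m$ with $\Lambda_{k_m}<R$, the point $z_{k_m}(\tau)$ is resolved and has depth at least $\Lambda_{k_m}^{-2/3}$. Then $(n,c,u)$ is $R$-good.*

*Proof.* The derivative at least doubles in each generation. So there is a first $m$ at which $\Lambda_{k_m}\ge R$ or $\tau$ is inactive. By (3) and Lemmas 4 and 6, we have $B_{k_m}\le B_*$ and
$$k_m\le q+C\sum_{i<m}\Lambda_{k_i}^{1/96}\le CR^{1/96},\qquad A_{k_m}\le A_q+C\sum_{i<m}\Lambda_{k_i}^{5/3}\le CR^{5/3}.$$
If $\Lambda_{k_m}\ge R$, this gives (G1), because $R>n^{9/10}$ is large.

Otherwise $z_{k_m}(\tau)$ is resolved but has no block. So all points within $R^{-2/3}/K$ of it are absorbed. By Lemma 3, points within $R^{-7/4}$ of $z_0$ arrive within $2R^{-3/4}$ of $z_{k_m}$. This gives (G2). ∎

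**Lemma 9.** *For every rule, $\sum_nh_n(u)<\infty$ for almost every $u\in U$. If $\kappa\ne0$ and $s\ge2$, then almost every $u\in U$ has $h_n(u)=0$ for all large $n$.*

*Proof.* If $g$ is flat, Lemma 4 gives $h_n\le n^{-76/45}$, which is summable. So assume $\kappa\neq0$. In a critical family, Lemma 4 gives $X_0\le Cn^{1/10}$. By Lemma 7, $\mathbb EX_m\le Cn^{1/10}$ for all $m$.

*Case $s\ge2$.* Let $E_n$ be the set of $u$ whose label, for some $c\in\mathcal C$ and in some generation $m$, has $d(\tau)<\Lambda_{k_m}^{-2/3}$. By Lemma 7, its outer measure is at most
$$C\sum_{m\ge0}n^{1/10}\big(2^mn^{19/10}\big)^{-2/3}\le Cn^{-7/6}.$$
By Borel–Cantelli, almost every $u$ avoids $E_n$ for all $n\ge n(u)$. We claim that all triples $(n,c,u)$ with $n\ge n(u)$ are $R$-good for every $R\ge R_0$.

We use induction on the level, simultaneously for all these triples. Suppose that the claim holds at all levels in $[R_0,R^{3/4}]$. If $R\le\Lambda_q$, use Lemma 4. Otherwise, consider a generation with $\Lambda_{k_m}<R$. Since $u\notin E_n$, the depth satisfies
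$$d^{-9/8}\le\Lambda_{k_m}^{3/4}\le R^{3/4}.$$
The triple required by Lemma 5 starts later than $n$, so the point is resolved. Lemma 8 now gives $R$-goodness. This proves the claim, and so $h_n(u)=0$.

*Case $s=1$.* Let $E_n$ instead be the set of $u$ whose label, for some $c$, has $d(\tau)<n^{-1/2}$ in some generation $m\le2\log_2n$. Its outer measure is at most $Cn^{-2/5}\log n$.

A depth $d\ge n^{-1/2}$ satisfies $d\ge\Lambda_{k_m}^{-2/3}$ and $d^{-9/8}\le n^{9/10}$. So the corresponding point is resolved, by Lemmas 4 and 5. For $u\notin E_n$, Lemma 8 gives goodness up to level $n^2$. For all $u$, Lemma 4 gives it up to level $n^{9/10}$. Thus
$$h_n\le n^{-16/9}+n^{-4/5}\mathbf 1_{E_n},$$
and the integrals of these bounds are summable. ∎

### 5.2. Statistics of the remaining orbits

**Lemma 10.** *Let $u\in U$ and let $n$ be large. The points of $I$ at time $n$ whose orbits are neither absorbed nor stochastic have measure at most $C\sum_{k\ge n}h_k(u)$.*

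*Proof.* Divide $I$ into a fixed finite number of phase families, and consider one of them. Here $\mathbb EX_m\le C$.

*Step 1: labels that are lost.* We first show that $Z(k)=\sum_m\mathbb E[X_m;\,k_m=k]$ is bounded. By (3) and Lemma 6,
$$\frac{H_{k_m}}{\Lambda_{k_m}}\le H_0+2K\sum_{i<m}d_i^{-1}\prod_{l=i}^{m-1}\frac{d_l^{1/16}}2.$$
Let $\bar d=\min_{i\le l<m}d_l$. The product is at most $2^{i-m}d_i^{1/32}\bar d^{\,1/32}$, while $k_m-k_i\le2K(m-i)\bar d^{\,-1/64}$. Hence
$$\frac{H_{k_m}}{\Lambda_{k_m}}\le C+C\sum_{i<m}\frac{d_i^{-31/32}}{(k_m-k_i)^2}.$$
For fixed $k$, the events $\{k_m=k\}$ are disjoint. So (7) and Jensen's inequality give
$$Z(k)\le C+C\sum_{k'<k}(k-k')^{-2}Z(k')^{31/32}.$$
By induction, $Z$ is bounded.

A label that belongs to generation $m$ but not to generation $m+1$ is inactive. It is therefore absorbed or unresolved. By Lemma 7, the unresolved labels have total measure at most
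$$C\sum_kZ(k)\max_{j\le M}h_{n+k+j}\le C\sum_{k\ge n}h_k.$$
It remains to show that almost every label belonging to all generations is stochastic.

*Step 2: the Lyapunov exponent.* We use the strong law for martingales in the following form. If $G$ is fixed, $Y_i$ is $\mathcal F_{i+G}$-measurable and $\sup\mathbb EY_i^2<\infty$, then almost surely
$$\frac1m\sum_{i<m}\big(Y_i-\mathbb E[Y_i\mid\mathcal F_i]\big)\to0.$$
Put $W_m=X_m^{1/2}$. By (7) and the bound $t_m\le2Kd_m^{-1/64}$,
$$\mathbb E[W_{m+1}\mid\mathcal F_m]\le0.9\,W_m+C,\qquad\mathbb E[t_m^2\mid\mathcal F_m]\le CW_m,\qquad \mathbb EW_m^2+\mathbb Et_m^4\le C.$$
Therefore, almost surely,
$$\limsup_{m\to\infty}\frac1m\sum_{i<m}(W_i+t_i^2)\le C.\tag{9}$$
In particular, $k_m=O(m)$ and $t_m=O(\sqrt m)$. For $k_m\le k\le k_{m+1}$ we have $\Lambda_k\ge2^{m+1}L^{-t_m}$. The lower Lyapunov exponent is thus positive.

*Step 3: absolute continuity.* Let $\varphi:I\to[0,1]$ be continuous. On a piece of generation $i$, the map $z_{k_i}$ is monotone, so (6) gives
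$$\mathbb E[\varphi(z_{k_i})\mid\mathcal F_i]\le\min\Big\{1,\,CX_i\!\int\!\varphi\Big\}\le CW_i\Big(\int\varphi\Big)^{1/2}.$$
On a piece of generation $i+G$, Lemma 6 shows that $z_{k_i}$ varies by at most $C2^{-G}$. Extend $\varphi(z_{k_i})$ by zero outside generation $i$. Apply the strong law to $\mathbb E[\varphi(z_{k_i})\mid\mathcal F_{i+G}]$, and let $G\to\infty$. With (9), this yields
$$\limsup_{m\to\infty}\frac1m\sum_{i<m}\varphi(z_{k_i})\le C\Big(\int\varphi\Big)^{1/2}\tag{10}$$
for almost every label in all generations. By separability, (10) holds for all $\varphi$ at once.

Let $\nu$ be a limit point of the empirical measures. It is $f$-invariant, because $F_{k,u}\to f$ uniformly. For any integer $J\geq1$,
$$\sum_{l<k}\varphi(z_l)\le\sum_{i<k}\Big(\sum_{j<J}\varphi(z_{k_i+j})+\frac{t_i^2}J\Big).$$
Since $z_{k_i+j}-f^j(z_{k_i})\to0$, estimates (9) and (10) give
$$\int\varphi\,d\nu\le C\sum_{j<J}\Big(\int\varphi\circ f^j\Big)^{1/2}+\frac CJ.$$
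Let $\varphi$ decrease to the indicator of a compact null set $S$. Each $f^{-j}(S)$ is null, so $\nu(S)\le C/J$. As $J$ is arbitrary, $\nu$ is absolutely continuous. ∎

### 5.3. The main theorems

It remains to pull these statements back to time zero.

**Lemma 11.** *For almost every $u$ and all $n\ge1$, the critical set of $F_{n,u}$ is null, and the map $a_0\mapsto y_n$ pulls null sets back to null sets.*

*Proof.* With $r=(u-y)/n$,
$$F_{n,u}'(y)=1-g(r)\sigma(y)(1-\sigma(y))+\tfrac1ng'(r)(\sigma(y)-b).$$
For fixed $r$, this is a quadratic polynomial in $\sigma(y)$ with leading coefficient $g(r)>0$. Its zero set is therefore null in the $(r,y)$-plane, and so in the $(u,y)$-plane. Fubini's theorem gives the first claim.

A $C^1$ map with null critical set pulls null sets back to null sets. The map $a_0\mapsto y_1$ is affine and nonconstant when $u\ne y^\star$. This gives the second claim. ∎

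The set of initializations with a stochastic orbit is coanalytic, hence Lebesgue measurable. We may therefore use Fubini's theorem in $(u,a_0)$.

**Theorem 1.** *Let $g$ be a rule with admissible limit map. Suppose that $g'(0)=0$ and $g$ is not flat. Then for almost every $(x_0,a_0)$, the orbit is absorbed or stochastic. If both critical points converge to attracting cycles, the conclusion holds for every rule.*

*Proof.* For almost every $u$, we have $h_n(u)=0$ for all large $n$. This is Lemma 9, and it is trivial when $\mathcal C$ is empty. By Lemma 10, at each large time only a null set of points of $I$ is neither absorbed nor stochastic. Every orbit eventually lies in $I$. By Lemma 11, the orbit of almost every $a_0$ avoids these null sets and all critical points. ∎

**Theorem 2.** *Let $g$ be any rule whose limit map has two expanding critical points. Then the initializations with a stochastic orbit have positive measure.*

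*Proof.* The rate $a_0=(u-y^\star)/(\sigma(u)-b)$ gives $y_1=y^\star$. This expression tends to $1/(b(1-b))<a^\star$ as $u\to y^\star$, and to infinity as $u\to-\infty$. So it lies in $(a_{\min},a_{\max})$ on an interval of values of $u$. Take such a $u$ for which Lemmas 9 and 11 hold.

As $a_0$ varies, $y_n$ fills a nondegenerate interval $Y_n\ni y^\star$. For large $n$, the maps $F_{n,u}$ fix $y^\star$ and uniformly expand a fixed neighborhood of it. Hence $|Y_n\cap I|$ is eventually bounded below.

No orbit is absorbed, and the bound in Lemma 10 tends to zero. So for large $n$, the stochastic points of $Y_n$ have positive measure. The map $a_0\mapsto y_n$ is Lipschitz, so their preimage has positive measure too. By Lemma 11, only a null set of these orbits meets a critical point before time $n$. ∎

## 6. A note on flat rules and the Nash equilibrium

In Theorem 1, non-flatness makes the critical orbits move with $x_0$. A flat rule can be locally constant near almost every point, and then a whole set of initial states can share the same critical orbits. We use this to return the critical point to itself again and again.

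Similar mechanisms give quadratic maps whose typical orbits concentrate on a repelling fixed point [9], and wandering domains for surface maps [5]. Here the limit map is left untouched, and only the rule is designed.

**Theorem 3.** *Let $a^\star$ be large, let $b=b(a^\star)$ be as in Lemma 1, and let $0<\epsilon<1$. There is a nondecreasing flat rule $g:\mathbb R\to[a^\star-\epsilon,a^\star]$ with $g(0)=a^\star$ such that*
$$\sum_{i<n}|x_i-b|=O(n^{2/3})$$
*for a set of initializations of positive measure.*

The empirical measures of these orbits converge to the point mass at the repelling equilibrium, and their regret is $O(n^{2/3})$. They are neither absorbed nor stochastic. By Lemma 1, we may choose $a^\star$ so that both critical points are expanding. Theorem 1 therefore fails without non-flatness.

*Proof.* Write $c=c^-$, $v=f(c)$ and $v'=f(v)$, so that $f(v')=y^\star$. The map $f$ is increasing near $v$ and $v'$. Let $L\geq 2$ bound the $C^2(I)$ norms of $f_a$ for $a\in[a^\star-\epsilon,a^\star]$.

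*The loops.* Let $\psi$ be the inverse of $f|_{[c^-,c^+]}$. For $y\in[c^-,c^+]$,
$$a^\star|\sigma(\psi(y))-b|=|\psi(y)-y|=O(\log a^\star),$$
so $f'(\psi(y))\le-2$. Hence $\psi^{2k+1}(c)$ decreases to $y^\star$, at distance $O(4^{-k})$.

The function $\eta\mapsto f(f_{a^\star-\eta}(v))$ has positive derivative at $0$. So for large $k$ there are $\epsilon_k\downarrow0$, with $\epsilon_k=O(4^{-k})$, such that
$$f(f_{a^\star-\epsilon_k}(v))=\psi^{2k+1}(c).$$
Using the rate $a^\star-\epsilon_k$ at $v$ and the rate $a^\star$ elsewhere returns $c$ to itself in $2k+4$ iterations. Call this loop $k$. All its points except $v$ are at most $c^+$.

*The rule.* Put $J_k=[k^{-3},k^{-3}+k^{-9}]$ and fix a large $k_*$. Define
$$g(r)=\begin{cases}a^\star&\text{if } r\ge0,\\ a^\star-\epsilon_k&\text{if $-r$ lies between $J_{k+1}$ and $J_k$, with } k\ge k_*,\\ a^\star-\epsilon&\text{if $-r$ lies to the right of } J_{k_*}.\end{cases}$$
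On the intervals $-J_k$, interpolate with rescaled copies of one smooth monotone step. The $j$-th derivative there is $O(4^{-k}k^{9j})$. Thus $g$ is $C^\infty$ and flat.

*The initial states.* Choose $\theta\in(0,\frac12)$ so small that
$$f(u)<v'<f_{a^\star-\epsilon}(u)\quad\text{for all }u\in[v-2\theta,v-\theta].\tag{11}$$
Discard $u$ if $(v-u)/n$ is within $k^{-9}$ of $J_k$ for some $n\ge1$ and $k\ge k_*$. This requires $n\le2k^3$. So the discarded measure is at most $12\sum_{k\ge k_*}k^{-3}$, which is less than $\theta/2$ for large $k_*$.

Fix a remaining $u$, and put $k(n)=\lfloor(n/(v-u))^{1/3}\rfloor$. For large $n$, the rule equals $a^\star-\epsilon_{k(n)}$ within distance $(k(n)+1)^{-9}$ of $(u-v)/n$.

*The induction.* Put $\rho_k=L^{-2k-6}$. Call a large time $n$ a *return* if $|y_n-c|\le\rho_k$, where $k=k(n+1)$.

At a return, $y_n<u$, so $r_n>0$ and $a_n=a^\star$. Thus $|y_{n+1}-v|\le L\rho_k^2$, and so $a_{n+1}=a^\star-\epsilon_k$. Inductively, for $2\le j\le2k+4$, the point $y_{n+j}$ is within $L^j\rho_k^2\le\rho_{k+1}$ of the corresponding point of loop $k$. In particular it lies below $u$, and the rate is again $a^\star$. Since $k(n+2k+5)\le k+1$, the time $n+2k+4$ is a return.

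To start the induction, take $m$ large. By (11), we can choose $a_0\in(a^\star-\epsilon,a^\star)$ so that $y_1$ is near $v'$ and $f(y_1)=\psi^m(c)$. Then $y_{m+2}=c$. So $m+2$ is a return for an open interval of values of $a_0$. By Fubini's theorem, the resulting initializations have positive measure.

Each loop contributes $O(1)$ to $\sum|x_i-b|$, because $\psi^j(c)\to y^\star$ geometrically. The loop at time $n$ has length of order $n^{1/3}$. There are therefore $O(n^{2/3})$ loops before time $n$. ∎

## 7. Conclusion

For admissible limit maps and rules with a non-flat peak, the expectation of [17] holds in a statistical sense: typical adaptive orbits see only the attracting cycles and absolutely continuous invariant measures of the fixed-rate map. A flat rule can create new observable behavior, even though its rate converges faster than any power of $n$. When both critical points are expanding, no smooth rule removes observable chaos.

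Two cases remain open. If $g'(0)\neq0$, as for the hyperbolic tangent rule simulated in [17], we obtain stochastic orbits of positive measure, but not the full-measure statement of Theorem 1. If the limit map has two ergodic absolutely continuous measures, we do not show that a stochastic orbit selects one of them.

## Appendix A. Omitted proofs of Section 3

### A.1. Proof of Lemma 1

Write $f=f_a$ and $\beta=a(3b-1)$, with $|\beta|\le2\log a$. The critical points are $c^\pm=\pm\log a+o(1)$. With $w=c^++a\sigma(c^-)=\log a+O(1)$, we have
$$f(c^-)=ab-w,\qquad f(c^+)=ab-a+w.$$
Away from zero, $f$ is nearly a translation:
$$\big|f(y)-y-ab+a\mathbf 1_{y>0}\big|\le ae^{-|y|},\qquad 0<1-f'(y)\le ae^{-|y|}.\tag{12}$$

*The left critical point.* On $Y=[-2\log a,-\frac12\log a]$ we have $f(y)=a/3+O(\sqrt a)$ and $f^2(y)=-a/3+O(\sqrt a)$. Therefore
$$f^3(y)=y+\beta-a\sigma(y)+O(e^{-a/4}),$$
with the same error bound for the first derivatives in $y$ and $\beta$. So the equation $f^3(c^-)=y^\star$ has a unique solution $\beta=\log a+O(1)$, continuous in $a$. This defines $b(a)$.

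The same formula shows that $f^3$ has a unique fixed point $y^\circ$ in $Y$. It is continuous in $a$ and equals $-\log a+\log\log a+o(1)$. Its multiplier is $1-\beta+o(1)$, so it is repelling.

*The right critical point.* Put $Z_j=w+2ab-a+j\beta$. Given a large $a'$, choose $j$ with $Z_j>y^\circ+1$ at $a'$. For fixed $j$, the difference $Z_j-y^\circ$ tends to $-\infty$ as $a\to\infty$. So on some interval of rates $a>a'$, it passes from $1$ to $-1$ while staying in $[-1,1]$.

On this interval, compare the orbit $c_k$ of $c^+$ with
$$\bar c_{3i+1}=Z_i-ab,\qquad\bar c_{3i+2}=Z_i,\qquad\bar c_{3i+3}=w+(i+1)\beta.$$
For $1\le k\le3j+1$, these points lie in three arithmetic progressions of difference $\beta$, and $|\bar c_k|\ge\frac32\log a$. They are positive exactly when $3$ divides $k$. Hence
$$\sum_{k=1}^{3j+1}a(1+|\bar c_k|)e^{-|\bar c_k|}=o(1).\tag{13}$$
By (12) and induction, $c_k=\bar c_k+o(1)$ for $1\le k\le3j+2$, and $D_k=1+o(1)$ for $k\le3j+1$. The intermediate value theorem gives a rate with $c_{3j+2}=y^\circ$.

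At this rate, both critical orbits land on repelling cycles without meeting a critical point. So (CE) and (SR) hold.

*Transversality.* We have $a(\sigma(c_k)-b)=c_k-c_{k+1}$. Summation by parts gives, for any $z$,
$$aT(c)=c-z+\sum_{k\ge1}\frac{(c_k-z)(1-f'(c_k))}{D_k}.$$
For $c^-$, take $z=y^\star$. Only two terms of the sum are nonzero, and both are exponentially small. So $aT(c^-)=c^--y^\star+o(1)\ne0$.

For $c^+$, take $z=y^\circ$. The terms before landing sum to $o(1)$, by (13). The later terms at $y^\circ$ vanish, and the others have an exponentially small sum. So $aT(c^+)=c^+-y^\circ+o(1)\ne0$. ∎

### A.2. Proof of Lemma 2

We use one standard fact. If $h$ is a diffeomorphism of intervals with nonpositive Schwarzian derivative, then $\chi_h=|h'\circ h^{-1}|^{1/2}$ is concave.

The orbits of $\partial I$ and of the non-expanding critical points stay at a positive distance from $\mathcal C$. So for small $\delta$ we have $(f^j)'(y)\neq0$. Let $Q\subset I$ be the maximal interval around $y$ on whose interior $(f^j)'$ does not vanish. Put $z=f^j(y)$, and let $\rho$ be the distance from $z$ to the nearer endpoint of $f^j(Q)$.

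Suppose that $\rho<\delta^{1/64}$. That endpoint is then within $2\delta^{1/64}$ of $\mathcal C$. It must therefore be $c_i$, where $1\le i\le j$ and $c\in\mathcal C$ is an endpoint of $f^{j-i}(Q)$. By (SR), $i/\log(1/\delta)\to\infty$ as $\delta\to0$. By (CE), $|D_{i-1}|\ge\delta^{-3}$.

Apply concavity to $h=f^{i-1}$ on $f^{j-i+1}(Q)$. Since $c_i$ is the nearer endpoint, $\chi_h\ge\chi_h(c_i)/2$ between $c_i$ and $z$. Hence
$$|f^{j-i+1}(y)-c_1|\le4\rho/|D_{i-1}|\le4\delta^3.$$
But $f$ is monotone between $c$ and $f^{j-i}(y)$, and these points are at least $\delta$ apart. So the left side is at least $\delta^2/C$, a contradiction.

Thus $\rho\ge\delta^{1/64}$. Now take $h=f^j$ on $Q$. Concavity gives $\chi_h\le2\chi_h(z)$ on $[z-\rho,z+\rho]$, and therefore
$$|I|\ge\int_{z-\rho}^{z+\rho}\chi_h^{-2}\ge\frac{\rho}{2|(f^j)'(y)|}.$$
For small $\delta$, this yields $|(f^j)'(y)|\ge\delta^{1/32}$. ∎
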